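# The cost of unknown skewness in kernel function estimation for stable moving average random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation, up to sign, of a non-zero step kernel of an $\alpha$-stable moving average random field on $\mathbb R^d$ from $N$ lattice observations. The index $\alpha\in(1,2)$ and the steps are known, while the skewness intensity is unknown and may vary in space. We prove that the local minimax mean squared error is of exact order $(\log\log N)/N$. The lower bound has an explicit constant, which is attained if $\alpha\ge 2d/(d+1)$ or if the Fourier series of the kernel values has no zeros. The order $1/N$ is lost as soon as the number of cells that may be skewed grows faster than $\sqrt N$.

*Keywords:* Minimax lower bound, random field, moving average, kernel function, stable distribution, skewness intensity

*2020 MSC:* 62M40, 62C20, 60G52

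## 1. Introduction

Fix a known index $\alpha\in(1,2)$ and consider the field
$$X(t)=\int_{\mathbb R^d}f(t-x)\,M(dx),\qquad f=\sum_{j\in J}f_j\mathbb 1_{\Delta+j},\qquad J=\{1,\dots,n\}^d .$$
Here $\Delta$ is a half-open unit cube, and the $\alpha$-stable random measure $M$ has Lebesgue control measure and skewness intensity $\beta:\mathbb R^d\to[-1,1]$, see Samorodnitsky and Taqqu (1994, Chapter 3). We identify $f$ with the array $(f_j)$, extended by zero to $\mathbb Z^d$, and write $\|\cdot\|$ for the $\ell^\alpha$-norm. The field is observed on $D=\{1,\dots,m\}^d$, and $N=m^d$. On the lattice,
$$X(t)=\sum_jf_jZ_{t-j},\qquad \mathbb Ee^{i\xi Z_t}=\exp\{-|\xi|^\alpha(1-i\tau\beta_t\operatorname{sign}\xi)\},\qquad \tau=\tan\frac{\pi\alpha}2,\tag{1}$$
where the $Z_t=M(t-\Delta)$ are independent and $\beta_t$ is the mean of $\beta$ over the cell $t-\Delta$. The sample involves $N'=(m+n-1)^d$ cells.

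Karcher and Spodarev recover a symmetric step kernel consistently from estimates of the covariation function. For $\beta=0$, they estimate the covariation at any polynomial rate slower than $N^{-(1-1/\alpha)}$. They leave open how to treat skewed fields efficiently and how to fix the sign of $f$ for non-constant $\beta$. By (1), the pairs $(f,\beta)$ and $(-f,-\beta)$ give the same law, so the sign is lost when $\beta$ is unknown. We ask what else is lost.

Fix $b\in(0,1]$ and let $k=k_N\le N'$. Denote by $\mathcal B$ the set of intensities with $|\beta|\le b$ that vanish on all but at most $k$ of the $N'$ cells. For a step kernel $f^\circ\ne0$, define the local minimax risk
$$R_N(\varepsilon)=\inf_{\hat f}\ \sup_{\|f-f^\circ\|\le\varepsilon}\ \sup_{\beta\in\mathcal B}\ \mathbb E\min_\pm\|\hat f\pm f\|^2 .$$
Unless stated otherwise, we assume that $T=k/\sqrt N\to\infty$, and we put
$$\lambda=\log\log T,\qquad C_\alpha=\frac{\sqrt\pi}{\alpha^2\,\Gamma(1-\frac\alpha2)\,\Gamma(\frac{1+\alpha}2)} .$$
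If every cell may be skewed, then $\lambda\sim\log\log N$. Theorems 1 and 2 show that
$$C_\alpha\|f^\circ\|^2\le\lim_{\varepsilon\to0}\liminf_{N\to\infty}\frac N\lambda R_N(\varepsilon)\le\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac N\lambda R_N(\varepsilon)\le\Lambda(f^\circ)\,C_\alpha\|f^\circ\|^2.\tag{2}$$
The factor $\Lambda(f^\circ)$ is always finite. It equals $1$ for every kernel if $\alpha\ge2d/(d+1)$, which covers all $\alpha$ for $d=1$ and $\alpha\ge4/3$ for $d=2$. It also equals $1$ whenever $\sum_jf^\circ_je^{i\langle j,\xi\rangle}$ has no real zeros. The bounds do not depend on $b$, so an arbitrarily small fixed amount of skewness already has the full effect. In contrast, the risk is $O(1/N)$ if $\beta$ is constant or $k=O(\sqrt N)$, see Remark 1.

For symmetric noise, Kampf et al. (2017) give a consistent periodogram estimator of the kernel, and Ljungdahl and Podolskij (2020) treat parametric kernels. For autoregressions with identically distributed stable noise, Andrews et al. (2009) obtain the rate $N^{-1/\alpha}$ for the coefficients and $N^{-1/2}$ for the noise parameters. That a mixing distribution can rule out the rate $N^{-1/2}$ is known in other models, see Ishwaran (1996, 1999) and Butucea and Matias (2005). We know of no earlier lower bound or rate-optimal estimator for the present problem.

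Our lower bound follows the principle of building priors from an approximation problem, as in Lepski et al. (1999) and Cai and Low (2011). The iterated logarithm is related to the logarithmic rate of polynomial approximation with weight $e^{-|x|}$, which Bizeul and Klartag (2025) study through analytic functions in a strip.

## 2. Lower bound for the estimation of the kernel function

Below, $c$ and $C$ denote positive constants which may depend on the objects held fixed, but not on $N$ or on the unknown parameters. We use the classical integral
$$\int_0^\infty\frac{1-\cos xy}{x^{1+z}}\,dx=\frac{|y|^z}{K(z)},\qquad K(z)=\frac{z\,2^z\,\Gamma(\frac{1+z}2)}{\sqrt\pi\,\Gamma(1-\frac z2)},\qquad0<\operatorname{Re}z<2.\tag{3}$$
Let $\nu(x)=\frac12K(\alpha)|x|^{-1-\alpha}$, and let $p$ be the density with characteristic function $e^{-|\xi|^\alpha}$. It is positive and continuous, and $p(x)/\nu(x)\to1$ as $|x|\to\infty$, see Zolotarev (1986, Chapter 2). Hence $p(x)\asymp(1+|x|)^{-1-\alpha}$.

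### 2.1. Two extremal problems

Put $V=\pi\alpha^2C_\alpha/2$. Part (a) of the next lemma produces the least favourable perturbation, and part (b) produces the estimator.

**Lemma 1.** *Let $\eta>0$.*

*(a) There are a random variable $U$ with values in $(0,1)$ and an even real function $\psi$, continuous off $0$, such that $|\psi|\le Cp$, $\int\psi^2/\nu\le1/V+\eta$ and*
$$\Psi(u):=\frac2\pi\int_0^\infty\frac{1-\cos yu}{y^2}\,\mathbb P(U\le y)\,dy=\int_{\mathbb R}\big(1-\cos(xu^{1/\alpha})\big)\psi(x)\,dx,\quad u\ge0.\tag{4}$$

*(b) There is an even real function $h\in C_c^\infty(\mathbb R)$, vanishing on $[-1,1]$, such that*
$$\gamma(v)=-\frac2\pi\int_0^\infty h(y)\cos(yv)\,dy,\qquad g(x)=-\int_0^\infty\cos(xv^{1/\alpha})\gamma(v)\,dv$$
*satisfy $\int_0^\infty v\gamma(v)\,dv=1$ and $\int g^2\nu\le V+\eta$.*

*Proof.* Define
$$A(w)=\frac{K(\alpha w)}{\alpha K(w)},\qquad W(w)=2^{(\alpha-1)/2}\frac{\Gamma(\frac{1+\alpha w}2)}{\Gamma(1+\frac{\alpha(w-1)}2)} .$$
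On the line $\ell=\{\operatorname{Re}w=1/2\}$ we have $\bar w=1-w$, and therefore $|A|=|W|$. For $\operatorname{Re}w\ge1/2$, the function $W$ is holomorphic and $|W(w)|\asymp|w|^{(\alpha-1)/2}$. In the strip $-2/\alpha\le\operatorname{Re}w\le3/2$, the only singularity of $A$ is a simple pole at $-1/\alpha$, and $A$ grows at most polynomially by Stirling's formula. With $\|F\|_\ell^2=\frac1{2\pi}\int|F(\frac12+iy)|^2dy$, we have
$$\Big\|\frac1w\Big\|_\ell=\Big\|\frac1{1-w}\Big\|_\ell=1,\qquad V=\frac{\pi^2K(\alpha)}{4\alpha W(1)^2}.$$

(a) Let $U_0^{2/\alpha}$ have the beta distribution with parameters $1$ and $(\alpha-1)/2$. Then $\mathbb EU_0^{w-1}=W(1)/W(w)$ on $\ell$. For $0<\delta<1/4$, put $U=\max(U_0,\delta)U'$, where $U'$ is independent of $U_0$ and has a smooth density supported in $[1-2\delta,1-\delta]$. The function $\mu(w)=\mathbb EU^{w-1}$ is entire and decays faster than any power in vertical strips. Since $U\ge U_0/2$, it converges boundedly on $\ell$ to $W(1)/W(w)$ as $\delta\to0$. Set
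$$\tilde\psi(w)=\frac2\pi\,\frac{\mu(w)A(w)}{1-w},\qquad\psi(x)=\frac\alpha{4\pi i}\int_\ell\tilde\psi(w)|x|^{-1-\alpha w}dw .$$
Moving the contour to $\operatorname{Re}w=-2/\alpha$ for $|x|\le1$, and to $\operatorname{Re}w=3/2$ for $|x|>1$, gives $|\psi|\le Cp$. By Mellin inversion, $\int\psi(x)|x|^{\alpha w}dx=\tilde\psi(w)$ on $\ell$.

Now integrate either side of (4) against $u^{-1-w}du$, where $w\in\ell$. By (3), both give $\frac2\pi\mu(w)/((1-w)K(w))$. This proves (4). Finally, $\|W/(1-w)\|_\ell<\infty$ because $\alpha<2$. Plancherel's theorem and dominated convergence yield
$$\int\frac{\psi^2}\nu=\frac\alpha{K(\alpha)}\|\tilde\psi\|_\ell^2\to\frac{4\alpha W(1)^2}{\pi^2K(\alpha)}=\frac1V,\qquad\delta\to0 .$$

(b) Take any even $h\in C_c^\infty(\mathbb R)$ vanishing on $[-1,1]$. Then $\gamma$ is a Schwartz function, $h(y)=-\int_0^\infty\cos(yv)\gamma(v)dv$ and $\int_0^\infty\gamma=0$. Thus $-\cos$ may be replaced by $1-\cos$ in the formulas for $h$ and $g$. With $\tilde h(w)=\int_1^\infty h(y)y^{-1-w}dy$, formula (3) gives
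$$\int_0^\infty v\gamma(v)\,dv=\frac2\pi\tilde h(1),\qquad\int_0^\infty g(x)x^{-1-\alpha w}dx=\frac{\tilde h(w)}{\alpha A(w)},\quad w\in\ell .$$
By Plancherel's theorem, $\int g^2\nu=\alpha^{-1}K(\alpha)\|\tilde h/W\|_\ell^2$.

The function $\pi W(w)/(2wW(1))$ belongs to the Hardy space $H^2$ of $\{\operatorname{Re}w>1/2\}$. By the Paley–Wiener theorem, it equals $\tilde h_0$ for a real $h_0\in L^2((1,\infty),y^{-2}dy)$. We have $\frac2\pi\tilde h_0(1)=1$ and $\alpha^{-1}K(\alpha)\|\tilde h_0/W\|_\ell^2=V$. Both expressions are continuous on this $L^2$-space, since $1/W$ is bounded on $\ell$. It remains to approximate $h_0$ by functions in $C_c^\infty(1,\infty)$, normalize, and extend evenly. □

### 2.2. Imitating large skewness by small skewness

For a function $\Phi$ on $[0,\infty)$, let $\Phi^\vee(x)=\frac1\pi\int_0^\infty\Phi(\xi^\alpha)\cos(x\xi)\,d\xi$ be the inverse Fourier transform of $\Phi(|\xi|^\alpha)$. In particular, $p=(e^{-u})^\vee$. We write $\|r\|_*=\sup_x|r(x)|/p(x)$.

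**Lemma 2.** *Let $\Phi\in C^3[0,\infty)$ satisfy $|\Phi^{(i)}(u)|\le Be^{-cu}$ for $0\le i\le3$. Then $\|\Phi^\vee\|_*\le CB$, where $C=C(\alpha,c)$. If also $\Phi'(0)=0$, then $|\Phi^\vee(x)|\le CB(1+|x|)^{-3}$.*

*Proof.* It suffices to treat $x\ge1$. The function $F(\xi)=\Phi(\xi^\alpha)$ satisfies $|F^{(i)}(\xi)|\le CB\xi^{\alpha-i}e^{-c\xi^\alpha/2}$ for $1\le i\le3$. As $F'(0)=0$, two integrations by parts give
$$\pi\Phi^\vee(x)=-x^{-2}\int_0^\infty F''(\xi)\cos(x\xi)\,d\xi .$$
The integral over $(0,1/x)$ is $O(Bx^{1-\alpha})$. One more integration by parts gives the same bound over $(1/x,\infty)$. If $\Phi'(0)=0$, then $|F'''(\xi)|\le CB\xi^{2\alpha-3}$ near $0$. This is integrable, so we can integrate by parts over the whole half-line. □

The symmetrized density $\bar p_t$ of $Z_t$ equals $(e^{-u}\cos(\tau\beta_tu))^\vee$. By Lemma 2, uniformly in $\beta$,
$$|\bar p_t(x)-p(x)|\le C(1+|x|)^{-3}.\tag{5}$$

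Only the frequencies $|y|\le b|\tau|$ in $e^{-u}\cos yu$ occur in the model. The next lemma shows that signed combinations of $q$ of them imitate all frequencies up to almost $\frac2\pi\log q$. Put
$$Q_y=\Big(e^{-u}\,\frac{1-\cos yu}{y^2}\Big)^\vee .$$

**Lemma 3.** *Fix $\kappa\in(0,1)$ and $b_0\in(0,1]$. For $q\in\mathbb N$, let $y_j=jb_0/q$, $1\le j\le q$. There are continuous real functions $e_j$ with $|e_j|\le C^q$ and*
$$\Big\|Q_y-\sum_{j=1}^qe_j(y)Q_{y_j}\Big\|_*\le C(1+y)\exp\{-cq\,e^{-\pi y/(2\kappa)}\},\qquad y\ge0,$$
*where $c$ and $C$ do not depend on $q$ or $y$.*

*Proof.* We have $\zeta^{-2}(1-\cos\zeta u)=\int_0^u(u-v)\cos(\zeta v)\,dv$. Hence $Q_\zeta(x)$ is holomorphic for $|\operatorname{Im}\zeta|<1$, and Lemma 2 gives $\|Q_\zeta\|_*\le C(1+|\zeta|)$ for $|\operatorname{Im}\zeta|\le\kappa$. The Blaschke product
$$B(\zeta)=\prod_{j=1}^q\tanh\frac{\pi(\zeta-y_j)}{4\kappa}$$
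has modulus $1$ on the boundary of this strip. Its only zeros in the strip are the simple zeros $y_j$. Set
$$e_j(y)=\frac{e^{-(y-y_j)^2}B(y)}{B'(y_j)(y-y_j)} .$$
By the residue theorem,
$$Q_y-\sum_je_j(y)Q_{y_j}=\frac{B(y)}{2\pi i}\oint_{|\operatorname{Im}\zeta|=\kappa}\frac{Q_\zeta\,e^{-(\zeta-y)^2}}{B(\zeta)(\zeta-y)}\,d\zeta .$$
The right-hand side has norm at most $C(1+y)|B(y)|$. Since $\tanh x\le1-e^{-2x}$ for $x\ge0$, we have $|B(y)|\le\exp\{-qe^{-\pi(y+1)/(2\kappa)}\}$. Finally, $|B(y)/(y-y_j)|\le C$ and
$$|B'(y_j)|\ge c^q\,\frac{(j-1)!\,(q-j)!}{q^{q-1}}\ge\Big(\frac c{2e}\Big)^q .\qquad\square$$

### 2.3. The minimax bound

**Theorem 1.** *Let $f^\circ\ne0$, $b\in(0,1]$ and $k/\sqrt N\to\infty$. For every $\varepsilon>0$,*
$$\liminf_{N\to\infty}\frac N\lambda R_N(\varepsilon)\ge C_\alpha\|f^\circ\|^2 .$$
*This remains true if $f$ is known to be a positive multiple of $f^\circ$ and $\beta$ is constant on each cell.*

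*Proof.* Fix $\kappa\in(0,1)$ and $\eta>0$, and take $U,\psi,\Psi$ from Lemma 1(a). Put
$$L=\frac2\pi\kappa^2\lambda,\qquad q=\Big\lfloor\frac{\log T}{\log\log T}\Big\rfloor,\qquad\delta=\sqrt{\frac TN},\qquad\theta_0=\frac L{\sqrt N}.$$
Apply Lemma 3 with $b_0=\min(1,b|\tau|/2)$, and define
$$\chi_j=\frac2{\pi y_j^2}\int_0^Le_j(y)\,\mathbb P(U>y/L)\,dy,\qquad\pi_j(\theta)=\delta-\theta\chi_j,\quad|\theta|\le\theta_0 .$$
Since $q=o(\log T)$, we have $\sum_j|\chi_j|\le T^{o(1)}$. Thus $0\le\pi_j(\theta)\le2\delta$ for large $N$. As $T\le C\sqrt N$, we also have
$$\theta_0\Big(1+\sum_j|\chi_j|\Big)+\sum_j\pi_j(\theta)\le T^{-1/2+o(1)}=o(1/L).\tag{6}$$

*The prior.* Given $\theta$, let $f=(1+\theta)^{1/\alpha}f^\circ$. Independently on each cell, let $\beta$ take each of the values $\pm y_j/((1+\theta)\tau)$ with probability $\pi_j(\theta)/2$, and the value $0$ otherwise. Then $|\beta|\le b$. The sample is a fixed linear function of the $N'$ variables $(1+\theta)^{1/\alpha}Z_t$, which are now independent with common density
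$$p_\theta=\Big(e^{-(1+\theta)u}\Big[1-\sum_j\pi_j(\theta)(1-\cos y_ju)\Big]\Big)^\vee .$$

*The Fisher information.* By Lemma 2 and (6), uniformly in $|\theta|\le\theta_0$,
$$\|p_\theta-p\|_*=o(1),\qquad\Big\|\partial_\theta p_\theta+(ue^{-u})^\vee-\sum_j\chi_jy_j^2Q_{y_j}\Big\|_*=o(1/L).$$
By Lemma 3, the last sum differs in norm by at most $CL^2\exp\{-cq(\log T)^{-\kappa}\}=o(1/L)$ from
$$\frac2\pi\int_0^LQ_y\,\mathbb P(U>y/L)\,dy=\Big(e^{-u}\Big[u-\frac{\Psi(Lu)}L\Big]\Big)^\vee .$$
This identity follows from (3) with $z=1$ and the definition of $\Psi$.

Let $Z$ have density $p$, and put $\psi_L(x)=\mathbb E\psi(x-L^{-1/\alpha}Z)$. By (4),
$$(e^{-u}\Psi(Lu))^\vee(x)=p(x)\int\psi-L^{-1/\alpha}\psi_L(L^{-1/\alpha}x).$$
Consequently,
$$\partial_\theta p_\theta(x)=r_L(x)+O(1/L)\,p(x),\qquad r_L(x)=L^{-1-1/\alpha}\psi_L(L^{-1/\alpha}x).$$
Clearly $\psi_L(x)\to\psi(x)$ for $x\ne0$. Moreover, $|\psi_L|\le Cp$. For $|x|\ge1$, this follows by using $|\psi|\le Cp$ on the event $|L^{-1/\alpha}Z|\le|x|/2$. Outside this event, the density of $L^{-1/\alpha}Z$ is at most $C|x|^{-1-\alpha}$, and $\psi$ is integrable.

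Also, $L^{1+1/\alpha}p(L^{1/\alpha}x)$ is at least $cp(x)$ and converges to $\nu(x)$. Dominated convergence gives
$$L\int\frac{r_L^2}p=\int\frac{\psi_L(x)^2}{L^{1+1/\alpha}p(L^{1/\alpha}x)}\,dx\to\int\frac{\psi^2}\nu .$$
Hence $I(\theta)=\int(\partial_\theta p_\theta)^2/p_\theta$ satisfies
$$\sup_{|\theta|\le\theta_0}I(\theta)\le\frac{1/V+\eta+o(1)}L .$$

*Conclusion.* Give $\theta$ the density $\theta_0^{-1}\cos^2(\pi\theta/(2\theta_0))$ on $[-\theta_0,\theta_0]$. By the van Trees inequality (Gill and Levit, 1995), every estimator $\hat\theta$ has Bayes risk
$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{N'\sup I+\pi^2/\theta_0^2}\ge\frac{(1+o(1))L}{N(1/V+\eta)} .\tag{7}$$
Given $\hat f$, let $\hat\theta$ be the projection of $(\|\hat f\|/\|f^\circ\|)^\alpha-1$ onto $[-\theta_0,\theta_0]$. Then
$$|\hat\theta-\theta|\le(\alpha+o(1))\min_\pm\|\hat f\pm f\|/\|f^\circ\|.$$
By Markov's inequality, more than $k$ cells are skewed with probability at most $2q\delta N'/k=O(q/\sqrt T)$. This event contributes $O(\theta_0^2q/\sqrt T)=o(1/N)$ to the left-hand side of (7). Therefore
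$$\liminf_{N\to\infty}\frac N\lambda R_N(\varepsilon)\ge\frac{2\kappa^2\|f^\circ\|^2}{\pi\alpha^2(1/V+\eta)} .$$
Letting $\kappa\to1$ and $\eta\to0$ completes the proof. □

## 3. Rate-optimal estimation of the kernel function

### 3.1. Isolating one cell

A *filter* is a finitely supported real array on $\mathbb Z^d$. Call $\rho>0$ *admissible* if there are finitely many filters $a_i$ and real weights $w_i$ such that
$$\|a_i*f^\circ\|^\alpha<\rho\ \text{ for all }i,\qquad\sum_iw_i\sum_j\varphi\big((a_i*f^\circ)_j\big)=\varphi(1)\tag{8}$$
for every even function $\varphi$ with $\varphi(0)=0$. Let $\Lambda(f^\circ)$ be the infimum of the admissible $\rho$. The choice $\varphi=\mathbb 1_{\{-1,1\}}$ shows that $\Lambda(f^\circ)\ge1$.

**Lemma 4.** *For every $f^\circ\ne0$, we have $\Lambda(f^\circ)<\infty$. If $\alpha\ge2d/(d+1)$, or if $\sum_jf^\circ_je^{i\langle j,\xi\rangle}$ has no real zeros, then $\Lambda(f^\circ)=1$.*

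*Proof.* As in the first step of the recursion of Karcher and Spodarev, we let two copies of the kernel overlap in a single cell. Translate and rescale $f^\circ$ so that its lexicographically first non-zero entry lies at the origin and equals $1$, and call the result $f'$. Define $f''$ in the same way from the last non-zero entry. The two supports meet only at the origin, so
$$\varphi(x)=\frac12\sum_j\big[\varphi(xf'_j)+\varphi(xf''_j)-\varphi(x(f'_j-f''_j))\big].\tag{9}$$
Taking $x=1$ proves that $\Lambda(f^\circ)<\infty$.

Suppose that the unit mass $\delta_0$ lies in the $\ell^\alpha$-closure of the arrays $a*f^\circ$. For small $\eta>0$, there is then $F=a*f^\circ$ with $F_0=1$ and $\sum_{j\ne0}|F_j|^\alpha<\eta$. Write
$$\varphi(1)=\sum_j\varphi(F_j)-\sum_{j\ne0}\varphi(F_j),$$
and expand each term of the second sum by (9). The new arrays have norm at most $C\eta^{1/\alpha}$, so $1+\eta$ is admissible. It remains to verify the supposition in the two cases.

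If the Fourier series has no zeros, then $f^\circ$ has a convolution inverse in $\ell^1$ by Wiener's lemma, and we truncate this inverse.

Now let $\alpha\ge2d/(d+1)$. If the supposition fails, the Hahn–Banach theorem gives $v\in\ell^{\alpha/(\alpha-1)}$ with $v_0=1$ and $\sum_jf^\circ_jv_{t+j}=0$ for all $t$. Consider the matrix $P=(v_{t-t'})$ indexed by $\{1,\dots,R\}^d$. Translates of $f^\circ$ are linearly independent, so all columns of $P$ satisfy the same $(R-n+1)^d$ independent linear equations. Thus $\operatorname{rank}P\le CR^{d-1}$. Hölder's inequality, applied outside a large finite set, gives
$$\sum_{|t|_\infty<R}v_t^2=o\big(R^{d(2/\alpha-1)}\big)=o(R).$$
With the Hilbert–Schmidt norm, we reach the contradiction
$$R^{2d}=(\operatorname{tr}P)^2\le\operatorname{rank}P\cdot\|P\|_{HS}^2\le CR^{d-1}\cdot R^d\cdot o(R).\qquad\square$$

The last argument is a lattice counterpart of the $L^p$ uniqueness theorem of Agranovsky and Narayanan (2004) for functions with spectrum on a hypersurface.

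### 3.2. The algorithm

Fix an admissible $\rho$ with filters and weights as in (8), a number $\kappa>1$, and functions $h,\gamma,g$ from Lemma 1(b). Put
$$\Theta(f)=\sum_iw_i\|a_i*f\|^\alpha,\qquad b_t(f)=\sum_jf^\circ_jf_{j+t},\qquad\bar f=f/b_0(f).$$
By (8), $\Theta(f^\circ)=1$. By the strict Cauchy–Schwarz inequality, $|b_t(f^\circ)|<b_0(f^\circ)$ for $t\ne0$. Hence, for small $\varepsilon$ and some $c_0\in(0,1)$, every $f$ in $\mathcal F=\{\|f-f^\circ\|\le\varepsilon\}$ satisfies
$$\Theta(f)\ge\tfrac12,\qquad\|a_i*f\|^\alpha\le\rho-c_0,\qquad b_0(f)-\max_{t\ne0}|b_t(f)|\ge c_0.\tag{10}$$
Distances on the lattice refer to the maximum norm.

**Step 1.** We estimate the shape $\bar f$. The idea is that a large innovation leaves a copy of the kernel in the data, cf. Davis and Resnick (1985). Let
$$\sigma=\min\Big\{\frac15\Big(\frac1\alpha-\frac12\Big),\frac1{3\alpha d}\Big\},\qquad l=\Big\lceil\frac1{\alpha\sigma}\Big\rceil .$$
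Choose $2l+1$ lattice cubes $D'$ with side length of order $m$, with $D'+J\subset D$ and with mutual distances greater than $2n$. In each cube, let $\hat t$ maximize the modulus of
$$Y^\circ_t=\sum_jf^\circ_jX(t+j)=\sum_jb_j(f)Z_{t-j},$$
and form the array $(X(\hat t+j)/Y^\circ_{\hat t})_{j\in J}$. Let $\tilde f$ be a point of $\{\bar f:f\in\mathcal F\}$ nearest to the entrywise median of these arrays.

**Step 2.** For each filter $a=a_i$, we estimate $s=\|a*f\|^\alpha$. The variable $Y_t=(a*X)(t)$ can be computed for all but $O(m^{d-1})$ sites of $D$. Let $\phi(u)$ be the average of $\cos(u^{1/\alpha}Y_t)$ over the sites where it can be computed. Let $\omega$ be the probability density proportional to $\exp\{-\cosh(\pi y/(2\kappa\rho))\}$, and let $\hat\omega$ be its characteristic function. Put $L=\frac2\pi\kappa^2\rho\lambda$ and
$$S(r)=L\int_0^\infty\hat\omega(v/L)\big(1-e^{rv/L}\phi(v/L)\big)\gamma(v)\,dv,\qquad-1\le r\le\rho .$$
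Define $\hat s$ as the smallest zero of $S$, or as $0$ if there is none.

To see that $S$ is well defined, shift the Fourier integrals for $\hat\omega$ and $\hat\omega'$ to the line $\operatorname{Im}y=\rho$, on which $\omega$ still decays rapidly. This gives $|\hat\omega(u)|+|\hat\omega'(u)|\le Ce^{-\rho u}$. Thus
$$|e^{ru}\hat\omega(u)-1|\le Cu,\qquad u\ge0,\ -1\le r\le\rho.\tag{11}$$

**Step 3.** Let $\hat\Theta$ be the projection of $\sum_iw_i\hat s_i$ onto the interval $\Theta(\mathcal F)$, and set
$$\hat f=\big(\hat\Theta/\Theta(\tilde f)\big)^{1/\alpha}\tilde f .$$

### 3.3. Risk of the estimator

We write $O_2(x)$ for a random variable with second moment $O(x^2)$, uniformly in $f\in\mathcal F$ and $\beta\in\mathcal B$.

**Lemma 5.** *For any $k\le N'$, we have $\|\tilde f-\bar f\|=O_2(N^{-1/2})$.*

*Proof.* Consider one cube $D'$. Call a site $t$ within distance $n$ of $D'$ *large* if $|Z_t|\ge N^{1/\alpha-2\sigma}$, and consider three conditions:

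1. Some $t\in D'$ has $|Z_t|\ge N^{1/\alpha-\sigma}$.
2. Every large site lies in $D'$.
3. If $t$ is large and $0<|t'-t|_\infty\le2n$, then $|Z_{t'}|\le N^{3\sigma}$.

By (5), $\mathbb P(|Z_t|>x)\asymp x^{-\alpha}$ for large $x$, uniformly in $\beta$. The conditions therefore fail with probability at most $\exp(-cN^{\alpha\sigma})$, $CN^{2\alpha\sigma-1/d}$ and $CN^{-\alpha\sigma}$, respectively. The total is $O(N^{-\alpha\sigma})$.

Suppose that all three hold. Then $|Y^\circ_{\hat t}|\ge cN^{1/\alpha-\sigma}$, so there is a large site $t\in D'$ within distance $n$ of $\hat t$. We have
$$Y^\circ_{\hat t}=b_{\hat t-t}(f)Z_t+O(N^{3\sigma}),\qquad Y^\circ_t=b_0(f)Z_t+O(N^{3\sigma}).$$
For large $N$, (10) forces $\hat t=t$. Since $X(t+j)=f_jZ_t+O(N^{3\sigma})$, the array from $D'$ differs from $\bar f$ by $O(N^{5\sigma-1/\alpha})=O(N^{-1/2})$.

The arrays from different cubes are independent. Hence their median has error $O(N^{-1/2})$ except with probability $O(N^{-\alpha\sigma(l+1)})=O(1/N)$. Passing to $\tilde f$ at most doubles the error and makes it bounded. □

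**Lemma 6.** *Let $F=a*f$ and $G(x)=Lg(L^{-1/\alpha}x)$. The estimator of Step 2 satisfies*
$$\hat s-s=\frac1N\sum_{t\in D}\sum_j\big(G(F_jZ_t)-\mathbb EG(F_jZ_t)\big)+O_2(N^{-1/2}).$$

*Proof.* All fields below have a fixed finite range of dependence. An average of order $N$ such terms has variance $O(B^2/N)$ if their second moments are at most $B^2$. It has fourth central moment $O(B^4/N^2)$ if the terms are bounded by $B$.

*Bias.* By (1), $\mathbb E\cos(u^{1/\alpha}Y_t)=e^{-su}\cos(y_tu)$, where
$$y_t=\tau\sum_j|F_j|^\alpha\operatorname{sign}(F_j)\beta_{t-j}.$$
These numbers are bounded, and at most $Ck$ of them are non-zero. The mean of $S(s)$ is the average of $H(y_t)-H(0)$, where
$$H(y)=-L\int_0^\infty\hat\omega(v/L)\cos(yv/L)\gamma(v)\,dv=L\int h\Big(\frac{y+y'}L\Big)\omega(y')\,dy' .$$
Since $h$ vanishes on $[-1,1]$ and $\kappa>1$, for bounded $y$ we get
$$|H(y)|\le CL\int_{L-C}^\infty\omega\le CL\exp\{-c(\log T)^\kappa\}=o(1/T).$$
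Thus $\mathbb ES(s)=o(k/(NT))=o(N^{-1/2})$.

*Fluctuation.* Up to a non-random constant, $S(s)$ is the average of
$$G(Y_t)-L\int_0^\infty\big(e^{sv/L}\hat\omega(v/L)-1\big)\cos\big((v/L)^{1/\alpha}Y_t\big)\gamma(v)\,dv .$$
The second term is bounded, by (11). Since $g(0)=0$ and $g,g',g''$ are bounded,
$$|g(x+y)-g(x)-g(y)|\le C\min(1,|x|)\min(1,|y|).$$
By induction, $|g(\sum_jx_j)-\sum_jg(x_j)|\le C\sum_{j\ne j'}\min(1,|x_j|)\min(1,|x_{j'}|)$. By (5), $\mathbb E\min(1,L^{-2/\alpha}Z_t^2)\le C/L$. Independence now gives
$$G(Y_t)=\sum_jG(F_jZ_{t-j})+O_2(1).$$
We centre and average this relation. Shifting the indices so that each sum runs over $D$ changes $O(m^{d-1})$ centred terms bounded by $CL$, and the normalization differs from $1/N$ by a factor $1+O(1/m)$. Both changes are $O_2(N^{-1/2})$. Hence $S(s)$ has the expansion claimed for $\hat s-s$. In particular, $\mathbb ES(s)^2\le CL^2/N$.

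*Inversion.* By (11) and $\int_0^\infty v\gamma(v)dv=1$,
$$\sup_r|S'(r)+1|\le\frac CL+\Xi,\qquad\Xi=\int_0^\infty v|\gamma(v)|\big(1-\phi(v/L)\big)\,dv .$$
The variable $\Xi$ is an average of bounded terms, and $\mathbb E\Xi\le C/L$. By the fourth moment bound, the event
$$\{\Xi\le\mathbb E\Xi+1/L,\ |S(s)|\le c_0/2\}$$
has probability $1-O(L^4/N^2)$. On this event, for large $N$, the function $S$ has exactly one zero in $[-1,\rho]$ by (10), and $\hat s-s=(1+O(1/L))S(s)$. Off the event, $|\hat s-s-S(s)|\le CL$. Therefore $\mathbb E(\hat s-s-S(s))^2=O(1/N)$. □

**Theorem 2.** *Let $f^\circ\ne0$, $b\in(0,1]$ and $k/\sqrt N\to\infty$. Then*
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac N\lambda R_N(\varepsilon)\le\Lambda(f^\circ)\,C_\alpha\|f^\circ\|^2<\infty .$$
*In particular, the constant in Theorem 1 is sharp if $\alpha\ge2d/(d+1)$ or if $\sum_jf^\circ_je^{i\langle j,\xi\rangle}$ has no real zeros.*

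*Proof.* Put $g_f(x)=\sum_iw_i\sum_jg((a_i*f)_jx)$. This function is even, and $|g_f(x)|\le C\min(1,x^2)$. By (8), $g_{f^\circ}=g$. Lemma 6 gives
$$\sum_iw_i\hat s_i-\Theta(f)=\frac LN\sum_{t\in D}\big(g_f(L^{-1/\alpha}Z_t)-\mathbb Eg_f(L^{-1/\alpha}Z_t)\big)+O_2(N^{-1/2}),$$
and the summands are independent. By (5) and dominated convergence, uniformly in $f$ and $\beta$,
$$L\,\mathbb Eg_f(L^{-1/\alpha}Z_t)^2=\int g_f(x)^2L^{1+1/\alpha}\bar p_t(L^{1/\alpha}x)\,dx\to\int g_f^2\nu .$$
Hence $\mathbb E(\hat\Theta-\Theta(f))^2\le\frac LN(\int g_f^2\nu+o(1))$. The function $\Theta$ is locally Lipschitz and homogeneous of degree $\alpha$. By (10) and Lemma 5,
$$\hat f-f=\Big(\big(\hat\Theta/\Theta(f)\big)^{1/\alpha}-1\Big)f+O_2(N^{-1/2}).$$
As $\varepsilon\to0$, the interval $\Theta(\mathcal F)$ shrinks to $\{1\}$ and $\sup_{f\in\mathcal F}\int g_f^2\nu\to\int g^2\nu$. It follows that
$$\lim_{\varepsilon\to0}\limsup_{N\to\infty}\frac N\lambda R_N(\varepsilon)\le\frac{2\kappa^2\rho}{\pi\alpha^2}(V+\eta)\|f^\circ\|^2 .$$
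Let $\kappa\to1$, $\eta\to0$ and $\rho\to\Lambda(f^\circ)$, and apply Lemma 4. □

**Remark 1.** (a) Suppose that $\beta$ is an unknown constant, or that $k=O(\sqrt N)$. By (1), $|N^{-1}\sum_{t\in D}e^{iX(t)}|$ then estimates $e^{-\|f\|^\alpha}$ with mean squared error $O(1/N)$. Steps 1 and 3 with $\Theta(f)=\|f\|^\alpha$ give risk $O(1/N)$ on $\mathcal F$. Thus the iterated logarithm is caused by the variation of $\beta$, and $\sqrt N$ skewed cells is the threshold for it.

(b) If $f^\circ$ is symmetric, then (2) also holds within the class of symmetric kernels, because Theorem 1 only uses multiples of $f^\circ$.

(c) The centre $f^\circ$ need not be known if $f$ lies in a given compact set of non-zero symmetric kernels. Cover this set by finitely many open balls whose doubles are small enough for Theorem 2. The local estimators are bounded, so it suffices to select a doubled ball containing $f$ or $-f$ with error probability $O(1/N)$.

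The norms $\|a*f\|$ determine the covariation at integer lags by differentiation in $a$. They therefore determine $\pm f$ by the recursion of Karcher and Spodarev, run in lexicographic order. By compactness, finitely many filters separate, with a fixed margin, all pairs of kernels whose distance up to sign is at least a given positive number. For small fixed $u$, the statistic $(1-\phi(u))/u$ estimates $\|a*f\|^\alpha$ with bias $O(u)$ and variance $O(1/N)$, uniformly in $\beta$. Chebyshev's inequality then gives the required selection.

## 4. Practical issues and open problems

In the setting of the numerical example of Karcher and Spodarev, $d=2$ and $\alpha=1.8$. The two bounds in (2) then agree for every non-zero kernel, with $C_\alpha\approx0.065$. Their sample size $N=500^2$ gives $\log\log N\approx2.5$. Since the neglected terms are only known to be of smaller order than $\lambda/N$, formula (2) should not be read as an accurate approximation at such sample sizes. It does show that unknown skewness costs very little asymptotically, although no method can avoid the cost. By Lemma 5, the cost falls entirely on the scale of the kernel.

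One case of the constant remains open. If $d\ge2$, $\alpha<2d/(d+1)$ and the Fourier series of the kernel has zeros, we have determined the order of the risk, but its constant only up to the factor $\Lambda(f^\circ)$. We do not know whether $C_\alpha$ can always be attained there. We have also kept $\alpha$ known and the number of steps fixed, and our results do not give the minimax rate without these assumptions.

## References

Agranovsky, M.L., Narayanan, E.K., 2004. $L^p$-integrability, supports of Fourier transforms and uniqueness for convolution equations. J. Fourier Anal. Appl. 10, 315–324.

Andrews, B., Calder, M., Davis, R.A., 2009. Maximum likelihood estimation for $\alpha$-stable autoregressive processes. Ann. Statist. 37, 1946–1982.

Bizeul, P., Klartag, B., 2025. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.

Butucea, C., Matias, C., 2005. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. Bernoulli 11, 309–340.

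Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012–1041.

Davis, R.A., Resnick, S.I., 1985. Limit theory for moving averages of random variables with regularly varying tail probabilities. Ann. Probab. 13, 179–195.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Ishwaran, H., 1996. Identifiability and rates of estimation for scale parameters in location mixture models. Ann. Statist. 24, 1560–1571.

Ishwaran, H., 1999. Information in semiparametric mixtures of exponential families. Ann. Statist. 27, 159–177.

Kampf, J., Shevchenko, G., Spodarev, E., 2017. Nonparametric estimation of the kernel function of symmetric stable moving average random functions. arXiv:1706.06289.

Karcher, W., Spodarev, E. Kernel function estimation for stable moving average random fields. Preprint, Ulm University.

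Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221–253.

Ljungdahl, M.M., Podolskij, M., 2020. Multi-dimensional parameter estimation of heavy-tailed moving averages. arXiv:2007.15301.

Samorodnitsky, G., Taqqu, M.S., 1994. Stable Non-Gaussian Random Processes. Chapman & Hall.

Zolotarev, V.M., 1986. One-dimensional Stable Distributions. American Mathematical Society, Providence.
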